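# DiSub: Optimal Nonlinear Domain Generalization via the Disagreement of Local Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with domain separation, each client can fit an expert to its own domain, and each expert relies on spurious features. We determine when these experts can be combined into the invariant predictor. Our model is nonparametric: invariant and spurious features are independent given the label, they are entangled by an unknown nonlinear injective map, and the distributions of both may shift. The combination rule, DiSub, predicts the label from the experts' disagreement and subtracts that prediction from one expert. DiSub recovers the invariant predictor whenever any method can guarantee to, even a centralized method that knows every training distribution. Under bounded likelihood ratios, its error is always within a constant factor of the minimax error. With $K$ domains, $N$ classes and $m$ spurious dimensions, recovery is generic if $(K-1)(N-1)>m$, and this threshold is sharp. In particular, two domains suffice for a spurious attribute with any finite number of values. A finite-sample version uses one exchange of models and reduces domain generalization to supervised learning.

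## 1 Introduction

In federated learning (FL), the clients often coincide with the domains. One hospital may send its sickest patients to a portable scanner while another does so only occasionally. Each hospital's model then treats the scanner as evidence of disease, with its own strength. Domain generalization (DG) asks for a model that still works where this association is absent or reversed.

Bai and Inouye proposed FedLOE, which lets clients overfit their domains and then combines the resulting experts. In a linear example, they prove that averaging the experts lands closer to the invariant predictor than pooled training does. The average still uses the spurious features, and their learned combination has no recovery guarantee. This leaves a basic question: *Do locally overfit experts contain enough information to recover the invariant predictor, and how should they be combined?*

Centralized theory does not settle the question. The sharpest known counts of training domains assume that the input is a linear mixture of latent features (Rosenfeld et al., 2021; Chen et al., 2022; Wang et al., 2022). Results for nonlinear mixtures restrict the latent distribution and recover a generative model of the input (Lu et al., 2022; Kong et al., 2022; Li et al., 2023).

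We answer the question without either restriction. Invariant evidence cancels when the logits of two experts are subtracted, so their disagreement is a purely spurious feature. A classifier trained on this feature measures the spurious evidence, including the part that all clients share. Our contributions are as follows:

1. We give a closed formula for the invariant predictor in terms of local experts, with a necessary and sufficient condition for its validity (Theorem 3.3).
2. We prove that the formula is optimal among all methods, separately for each family of spurious mechanisms (Theorem 3.4).
3. We show that exactly $\lfloor m/(N-1)\rfloor+2$ domains are needed for generic recovery, whatever the dimension of the input or of the invariant features (Theorem 3.6).
4. We bound the finite-sample error in terms of the experts' supervised errors (Theorem 4.1).

## 2 Background

There are $K\ge2$ training domains $P_1,\dots,P_K$, each a law of an input $x$ and a label $y\in[N]$, where $N\ge2$. Write $\mathbb E_k$ for expectation under $P_k$. The vectors $P_k(\cdot\mid x)$ and $P_k(\cdot)$ hold the conditional and marginal label probabilities. For $p\in(0,\infty)^N$, define the logit vector

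$$\lambda(p)\triangleq\big(\log(p_y/p_N)\big)_{y<N}.$$

This map ignores normalization and turns coordinatewise products into sums. Norms without a subscript are Euclidean.

### 2.1 Domain generalization (DG)

A predictor maps $x$ to a logit vector and is scored by cross-entropy. The goal is low risk on an unseen domain. Empirical risk minimization on pooled data keeps every association that is useful on average over the training domains. Invariant learning (Arjovsky et al., 2019) instead seeks the predictor based on features whose relation to the label is stable.

### 2.2 Federated domain generalization

Under domain separation, each client observes one domain. We take one client per domain. Its *local expert* is

$$f_k(x)\triangleq\lambda\big(P_k(\cdot\mid x)\big),$$

the optimal predictor for that domain. It is overfit in the sense that it exploits every association present there. FedLOE's second stage forms linear ensembles $\sum_k\phi_kf_k$. We also use the *disagreement*

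$$D\triangleq(f_2-f_1,\dots,f_K-f_1)\in\mathbb R^M,\qquad M\triangleq(K-1)(N-1).$$

## 3 Recovering the invariant predictor from expert disagreement

**Motivating observation: the invariant predictor lies beyond the experts.** The linear example of Bai and Inouye is

$$x_{\mathcal I}=\xi_1,\qquad y=\alpha_{\mathcal I}^\top x_{\mathcal I}+\xi_2,\qquad x_{\mathcal S}=y\alpha_{\mathcal S}+\xi_3 .$$

The independent, centered noises $\xi_2$ and $\xi_3$ have variance $\sigma_2^2(k)$ and covariance $\sigma_3^2I$. Put $z=x_{\mathcal S}-\alpha_{\mathcal S}\alpha_{\mathcal I}^\top x_{\mathcal I}$. Their equation (22) for the local least-squares solution can be rewritten as

$$f_k=\alpha_{\mathcal I}^\top x_{\mathcal I}+\beta_k\,\alpha_{\mathcal S}^\top z,\qquad \beta_k=\frac{\sigma_2^2(k)}{\sigma_2^2(k)\|\alpha_{\mathcal S}\|^2+\sigma_3^2}>0. \tag{1}$$

No average removes the second term. However, $f_2-f_1$ is a multiple of that term. If $\beta_1\ne\beta_2$, then $(\beta_2f_1-\beta_1f_2)/(\beta_2-\beta_1)$ is exactly the invariant predictor. We now show that this use of disagreement does not depend on linearity.

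**Theoretical analysis for a nonparametric structural model.** All spaces below are standard Borel.

**Assumption 3.1** (Invariant and spurious features)**.** In domain $k$,

$$u\sim\mu_k,\qquad y\mid u\sim\pi(\cdot\mid u),\qquad z\mid(u,y)\sim q_k(\cdot\mid y),\qquad x=g(u,z).$$

The *spurious mechanisms* $q_k$ are densities with respect to a common $\sigma$-finite measure $\nu$. The label mechanism $\pi$ and the mixing $g$ are shared. The mixing is measurable and injective outside a null set.

**Assumption 3.2** (Overlap)**.** The laws $\mu_k$ are mutually absolutely continuous, and $\pi$ and all $q_k$ are strictly positive.

Only $(x,y)$ is observed. The variable $u$ may include high-dimensional noise or style whose law changes between domains. The target is the *invariant predictor*

$$f^*(x)\triangleq\lambda\big(\pi(\cdot\mid u)\big).$$

For a fixed law of $u$, it has the same risk under every spurious mechanism, and it is Bayes optimal when $z$ is independent of $y$. It therefore minimizes the worst-case risk over spurious mechanisms.

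Call $s_k(z)\triangleq\lambda(q_k(z\mid\cdot))$ the *spurious evidence* in domain $k$. We say that $q=(q_1,\dots,q_K)$ is *exposed* if $s_1$ is almost surely a measurable function of the differences $(s_k-s_1)_{k\ge2}$. Define disagreement subtraction (DiSub) by

$$f^{\rm DS}\triangleq f_1-\lambda\big(P_1(\cdot\mid D)\big)+\lambda\big(P_1(\cdot)\big). \tag{2}$$

**Theorem 3.3** (Recovery formula)**.** *Under Assumptions 3.1 and 3.2, $D=(s_k(z)-s_1(z))_{k\ge2}$ and*

$$f^{\rm DS}-f^*=\lambda\big(P_1(\cdot\mid z)\big)-\lambda\big(P_1(\cdot\mid D)\big). \tag{3}$$

*In particular, $f^{\rm DS}=f^*$ almost surely if and only if $q$ is exposed.*

The error (3) depends on $x$ only through $z$, so DiSub always retains the invariant evidence in full.

One might hope to do better by centralizing the data or modeling the inputs. To test this, let a *method* be any map from $(P_1,\dots,P_K)$ to a predictor $\hat f$. It may also be told $\mu_k$, $\pi$ and $q$, so that only $g$ is hidden. For fixed $q$, define

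$$\mathcal E^*(q)\triangleq\inf_{\text{methods}}\ \sup_{\mu,\pi,g}\mathbb E_1\|\hat f-f^*\|^2,\qquad \mathcal E^{\rm DS}(q)\triangleq\sup_{\mu,\pi,g}\mathbb E_1\|f^{\rm DS}-f^*\|^2 .$$

The suprema range over all models satisfying the two assumptions. Let $Q$ be the law of $z$ given $y=N$ in domain 1, and set

$$V(q)\triangleq\inf_\chi\mathbb E_Q\|s_1-\chi(D)\|^2 ,$$

where $\chi$ ranges over measurable functions.

**Theorem 3.4** (Optimality among all methods)**.** *For every $q$,*

$$\mathcal E^*(q)=0\iff q\text{ is exposed}\iff\mathcal E^{\rm DS}(q)=0 .$$

*If $|\log(q_k(z\mid y)/q_1(z\mid N))|\le\Lambda$ for all $k,y,z$, then*

$$e^{-3\Lambda}V(q)\le\mathcal E^*(q)\le\mathcal E^{\rm DS}(q)\le e^{5\Lambda}V(q). \tag{4}$$

The constants do not depend on $K$, $N$ or any dimension. Thus DiSub remains near-optimal when there are too few domains for exact recovery. We next count the domains that exact recovery needs.

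**Assumption 3.5** (Spurious dimension)**.** The variable $z$ lies in a compact set $\mathcal Z\subset\mathbb R^p$, and each $\log q_k(\cdot\mid y)$ is Lipschitz. There are an integer $m\ge0$ and a constant $\kappa$ such that, for $0<h\le r$, every $h$-separated subset of $\mathcal Z$ within a ball of radius $r$ has at most $\kappa(r/h)^m$ points.

This holds for compact smooth $m$-dimensional manifolds, and for finite sets with $m=0$. Some diversity among domains is also needed, since identical domains never disagree. We express it through the *tilted* mechanisms

$$q_k^a(z\mid y)\propto q_k(z\mid y)\exp(a_{k,y}^\top z),\qquad a_{k,y}\in\mathbb R^p,\quad a_{k,N}=0 .$$

"Almost every tilt" refers to Lebesgue measure, so it includes arbitrarily small tilts.

**Theorem 3.6** (Sharp number of domains)**.** *Suppose Assumptions 3.1, 3.2 and 3.5 hold. In (b) and (c), let $\mathcal Z=[0,1]^m$, let $\nu$ be Lebesgue measure, and let the mechanisms be smooth.*

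*(a) If $(K-1)(N-1)>m$, then for almost every tilt, $f^{\rm DS}=f^*$ for all $\mu,\pi,g$.*

*(b) If $(K-1)(N-1)<m$, then for almost every tilt, no method recovers $f^*$ for all $\mu,\pi,g$. This remains true when $g$ is required to be a smooth diffeomorphism.*

*(c) If $(K-1)(N-1)=m$, then both the exposed and the non-exposed mechanisms contain a nonempty $C^1$-open set.*

*Hence $\lfloor m/(N-1)\rfloor+2$ is the least $K$ for which almost every tilt of every smooth $q$ permits recovery.*

*Remark* 3.7 (When two domains suffice). If $\mathcal Z$ is finite, two generic domains suffice, however many values $z$ takes. They also suffice whenever $N\ge m+2$.

The proofs are in Appendices A–C. The main idea of the lower bound is that a shift in $u$ can mask everything the input distributions reveal about $z$, except for the disagreement. An adversary can then rearrange the latent space without changing the data.

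## 4 DiSub: a disagreement subtraction algorithm for federated DG

Formula (2) gives a two-stage algorithm, summarized in Table 1. Neither stage uses a DG penalty.

Table 1: Both stages of DiSub are ordinary supervised learning.

| | Stage 1: Local experts | Stage 2: Subtraction |
|---|---|---|
| Location | Every client | Client 1 |
| Task | Predict $y$ from $x$ | Predict $y$ from the disagreement |
| Output | $\hat f_1,\dots,\hat f_K$ | The predictor (5) |

### 4.1 Stage 1: Learning local experts

Each client fits $\hat f_k$ with any learner and sends it to client 1, which forms $\hat D=(\hat f_k-\hat f_1)_{k\ge2}$.

### 4.2 Stage 2: Subtracting the spurious evidence

Substituting $\hat D$ into (2) is unsafe. An arbitrarily small error in $\hat D$ can encode $u$, and an exact second-stage classifier would then subtract invariant evidence too. Coarsening prevents this.

Client 1 partitions $\mathbb R^M$ into a grid of cubes with side $h$ and an independent uniform offset. Let $\hat J(x)$ be the cell containing $\hat D(x)$. From $n$ fresh tuning samples, it computes the label frequencies $\hat p(j)$ in each cell $j$ and the overall frequencies $\hat p_0$. Empty cells receive uniform frequencies.

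Let $c>0$ be a lower bound on $P_1(y\mid z)$, and put $\lambda_c(p)=\lambda(\max\{p,c\})$, with the maximum taken coordinatewise. The output is

$$\hat f(x)=\hat f_1(x)-\lambda_c\big(\hat p(\hat J(x))\big)+\lambda_c(\hat p_0). \tag{5}$$

**Theorem 4.1** (Finite samples)**.** *Suppose Assumptions 3.1, 3.2 and 3.5 hold with $M>m$. Leave domain 1 untilted, and draw $a_{k,y}$ for $k\ge2$, $y<N$ independently and uniformly from the centered ball of radius $\gamma>0$. Suppose that $\mathbb E\|\hat f_k(x)-f_k(x)\|_\infty\le\varepsilon$ for all $k$. Then for $0<h\le1/2$,*

$$\mathbb E\|\hat f(x)-f^*(x)\|_\infty\le C\Big(\frac\varepsilon h+h\log\frac1h+\frac1{\sqrt{nh^m}}\Big). \tag{6}$$

*Expectations are over a fresh $x\sim P_1$, the tilts, the training data and the offset. The constant $C$ depends only on $\mathcal Z,q,\gamma,K,N$ and $c$.*

Choosing $h=\max\{\sqrt\varepsilon,n^{-1/(m+2)}\}$ gives error $\widetilde O(\sqrt\varepsilon+n^{-1/(m+2)})$. The complexity of the mixing and the dimension of $u$ enter only through $\varepsilon$.

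**Corollary 4.2** (Unseen domains)**.** *Consider any test domain whose input law has density at most $W$ with respect to that of $P_1$. There, the expected cross-entropy of $\hat f$ exceeds that of $f^*$ by at most $2W$ times the right side of (6).*

*Moreover, suppose that the input law of $P_1$ has density at most $W'$ with respect to that of each $P_k$, and that the true and fitted experts' class probabilities are at least $c'$. If each expert has expected excess cross-entropy at most $\delta$ on its own domain, then one can take $\varepsilon=W'\sqrt{2\delta}/c'$.*

For example, the corollary covers test domains obtained by permuting the labels in $q_1$, which can reverse the spurious association. Both results are proved in Appendix D.

## 5 Consequences for standard models

**When a linear ensemble is enough.** For weights with $\sum_k\phi_k=1$, the identity $f_k=f^*+s_k$ from Appendix A gives

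$$\sum_k\phi_kf_k=f^*+s_1+\sum_{k\ge2}\phi_k(s_k-s_1).$$

Such an ensemble equals $f^*$ up to an intercept exactly when $\sum_k\phi_ks_k$ is constant. In that case $s_1$ is affine in $D$, so $P_1(\cdot\mid D)$ is a logistic model. Whenever an invariant ensemble of this form exists, a convex logistic regression on $D$ therefore finds it.

**When it is not.** Take binary labels and a spurious attribute with $S$ values. Modulo constants, the $s_k$ are $K$ points in $\mathbb R^{S-1}$. The affine hull of generic points contains zero only if $K\ge S$. Affine ensembles thus need $S$ domains where DiSub needs two.

**Gaussian spurious features.** Let $y=\pm1$ and $z\mid y\sim\mathcal N(yb_k,\Sigma_k)$ in $\mathbb R^m$, which includes the model of Rosenfeld et al. (2021). Then $s_k(z)=2z^\top\Sigma_k^{-1}b_k$. DiSub is exact once the affine hull of the vectors $\Sigma_k^{-1}b_k$ contains zero, which holds generically at $K=m+1$. Their domain count for linear mixing therefore suffices to identify $f^*$ under every injective mixing.

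**Regression.** Let $y=f^*(u)+\eta$ with both terms integrable. Suppose that in each domain $\eta$ is centered and $(\eta,z)$ is independent of $u$. Both laws may shift, subject to overlap, and $x=g(u,z)$ as before.

The experts are $f_k=\mathbb E_k[y\mid x]=f^*+\mathbb E_k[\eta\mid z]$, so $D$ is again a function of $z$. Since $\mathbb E_1[y\mid D]=\mathbb E_1y+\mathbb E_1[\eta\mid D]$,

$$f_1-\mathbb E_1[y\mid D]+\mathbb E_1y=f^*+\mathbb E_1[\eta\mid z]-\mathbb E_1[\eta\mid D].$$

Example (1) with Gaussian noise has this form, with $\eta=\xi_2$. Two domains with different noise levels give exact recovery there, even after an arbitrary injective transformation of the inputs.

## 6 Related work

### 6.1 Domain counts in invariant learning

Under linear mixing and Gaussian features, invariant risk minimization needs $m+1$ domains (Rosenfeld et al., 2021). When the spurious covariances vary, this drops to $O(\log m)$ (Chen et al., 2022) or a constant (Wang et al., 2022). Wang et al. (2023) show in a linear model that additional classes reduce the count. These results keep the class-conditional law of the invariant features fixed. Theorem 3.6(b) shows that the savings from varying covariances do not survive nonlinear mixing combined with shifts in those features.

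Another line of work seeks invariant predictors among the observed coordinates, in linear models (Fan et al., 2024; Zhang et al., 2026) and nonparametric ones (Gu et al., 2024). In our model, no observed coordinate need be invariant.

### 6.2 Nonlinear identifiability

Lu et al. (2022) identify latent variables under an exponential-family assumption. Kong et al. (2022) and Li et al. (2023) identify changing latent variables from $2m+1$ and $m+1$ domains, respectively. They assume smooth mixing and conditionally independent coordinates, and they distinguish the stable block by its unchanging distribution. We allow both blocks to shift, impose no independence within a block, and estimate no input density.

The conditional distribution function and measure-preserving constructions in our lower bounds follow ideas of Hyvärinen and Pajunen (1999). Lemma C.1 adapts the covering arguments used for generic embeddings (Sauer et al., 1991). That more than $m$ coordinates give almost-sure injectivity is known from Barański et al. (2020).

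### 6.3 Model ensembles and debiasing

The additivity of logits under conditional independence is classical. It underlies product-of-experts debiasing (Clark et al., 2019) and the adaptation methods of Jiang and Veitch (2022) and Eastwood et al. (2023). Clark et al. (2019) and Puli et al. (2022) remove a spurious feature that the user supplies. Formula (2) is the product-of-experts correction with $D$ in place of that feature. Our contribution is to prove that this substitute is valid, optimal and generically sufficient.

Bao et al. (2021) use one domain's classifier to partition another domain. Piratla et al. (2020) and Wald et al. (2022) extract a common predictor from domain-specific linear classifiers. These works and FedLOE are the closest algorithmic precedents.

## 7 Conclusion and discussion

In the model studied here, the local experts and one client's tuning data support recovery of the invariant predictor whenever centralized access does. Averaging the experts preserves the spurious evidence they share, while their disagreement reveals it.

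The results rely on conditional independence and overlap. In particular, the finite-sample guarantee does not cover inputs far from the training distribution, where the nonlinear failures of Rosenfeld et al. (2021) occur. The lower bound in Theorem 3.4 uses mixings that may be discontinuous, so the boundary case $M=m$ remains open for smooth mixings. We do not claim that the rate (6) is optimal, and we have not evaluated DiSub empirically.

## Broader impact

DiSub exchanges no raw examples, but one client receives the other clients' models, which may reveal information about their data. We make no privacy claim.

# Appendix

We use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image.

## A Proof of Theorem 3.3

*Proof.* By Assumption 3.2, all domains have the same null sets. Conditioning on $x$ is equivalent to conditioning on $(u,z)$. Bayes' rule gives

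$$P_k(y\mid x)\propto\pi(y\mid u)\,q_k(z\mid y),\qquad P_1(y\mid z)\propto P_1(y)\,q_1(z\mid y).$$

Applying $\lambda$, we obtain

$$f_k=f^*+s_k(z),\qquad\lambda\big(P_1(\cdot\mid z)\big)=\lambda\big(P_1(\cdot)\big)+s_1(z). \tag{7}$$

The first identity gives the formula for $D$. Substituting both into (2) gives (3).

Since $D$ is a function of $z$, we have $P_1(\cdot\mid D)=\mathbb E_1[P_1(\cdot\mid z)\mid D]$. The map $\lambda$ is injective on probability vectors. Hence (3) vanishes if and only if $P_1(\cdot\mid z)$ is almost surely a function of $D$. By (7), this says that $q$ is exposed. $\square$

## B Proof of Theorem 3.4

*Proof.* Take $\nu=Q$. This divides every $q_k$ by $q_1(\cdot\mid N)$ and leaves every $s_k$ unchanged. Now $q_1(\cdot\mid N)=1$ and $s_{1,y}=\log q_1(\cdot\mid y)$. In the bounded case, $|\log q_k|\le\Lambda$.

**Step 1: The upper bound in (4).** In domain 1, the law of $D$ given $y$ has density $\mathbb E_Q[e^{s_{1,y}}\mid D]$ with respect to its law under $Q$. Coordinate $y$ of (3) is therefore

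$$r_y=s_{1,y}-\log\mathbb E_Q[e^{s_{1,y}}\mid D].$$

The function $\chi=\mathbb E_Q[s_1\mid D]$ attains $V(q)$ and has coordinates in $[-\Lambda,\Lambda]$. The logarithm is $e^\Lambda$-Lipschitz on $[e^{-\Lambda},e^\Lambda]$, and the exponential is $e^\Lambda$-Lipschitz on $[-\Lambda,\Lambda]$. Since conditional expectation minimizes squared error,

$$\mathbb E_Qr_y^2\le e^{2\Lambda}\,\mathbb E_Q\big(e^{s_{1,y}}-\mathbb E_Q[e^{s_{1,y}}\mid D]\big)^2\le e^{2\Lambda}\,\mathbb E_Q\big(e^{s_{1,y}}-e^{\chi_y}\big)^2\le e^{4\Lambda}\,\mathbb E_Q(s_{1,y}-\chi_y)^2 .$$

The law of $z$ in domain 1 has $Q$-density $\sum_yP_1(y)q_1(z\mid y)\le e^\Lambda$. Summing over $y<N$ gives $\mathcal E^{\rm DS}(q)\le e^{5\Lambda}V(q)$. Also $\mathcal E^*\le\mathcal E^{\rm DS}$, because DiSub is a method.

**Step 2: A shift that masks $z$.** Steps 2 and 3 do not use the bound $\Lambda$. Let $u=(v,w,\xi)$, where $v\in\mathbb R^{N-1}$, $w=(w_2,\dots,w_K)$, and $\xi$ is an independent standard normal variable. Put $w_1=0$.

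Let $\rho$ be the probability density proportional to $\exp(-2\|(v,w)\|_\infty)$. In domain $k$, give $(v,w)$ the density $C_k\,\rho(v,w)e^{w_k}$, which is integrable and strictly positive. Define $\pi$ by $\lambda(\pi(\cdot\mid u))=v$, so that $f^*=v$. Set

$$\sigma(z)=\big(s_1(z),\,(\log q_k(z\mid N))_{k\ge2}\big),\qquad t=(v,w)+\sigma(z),\qquad T=(t,D).$$

Write $\omega=(u,z)$, let $\varphi$ be the standard normal density, and put $v_N=s_{k,N}=0$. The joint density of $(\omega,y)$ in domain $k$ is

$$\big[\rho(v,w)\,\varphi(\xi)\,\pi(N\mid u)\big]\cdot C_k\exp\big(w_k+\log q_k(z\mid N)+v_y+s_{k,y}(z)\big). \tag{8}$$

The bracket does not depend on $k$ or $y$. The remaining factor is a positive function of $(T,k,y)$, because $s_k-s_1$ is part of $D$. Thus the conditional law of $\omega$ given $(T,y)$ in domain $k$ depends only on $T$. This law has no atoms, since $\xi$ is independent of $T$.

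**Step 3: Indistinguishable mixings.** Let $\iota$ be a Borel injection of the latent space into $\mathbb R$. Let $F_T$ be the conditional distribution function of $\iota(\omega)$ given $T$. It is continuous by Step 2.

In every domain, $\zeta=F_T(\iota(\omega))$ is therefore uniform on $[0,1]$ and independent of $(T,y)$. Moreover, $\iota(\omega)=F_T^{-1}(\zeta)$ almost surely. For each $\theta\in[0,1)$, the map

$$g_\theta(\omega)=\big(T,\ (\zeta+\theta)\bmod1\big)$$

is thus an admissible mixing, and the observed laws $P_1,\dots,P_K$ do not depend on $\theta$.

A method must return the same $\hat f$ for every $\theta$. If $\theta$ is drawn uniformly, then $(\zeta+\theta)\bmod 1$ is independent of $\omega$. Consequently,

$$\sup_\theta\mathbb E_1\|\hat f(g_\theta(\omega))-v\|^2\ \ge\ \inf_\psi\mathbb E_1\|\psi(T)-v\|^2\ =\ \inf_\psi\mathbb E_1\|\psi(T)-s_1(z)\|^2. \tag{9}$$

The equality holds because $v+s_1(z)$ is part of $T$.

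**Step 4: The lower bounds.** In domain 1, the pair $(t,z)$ has density

$$\rho\big(t-\sigma(z)\big)\sum_y\pi(y\mid u)\,q_1(z\mid y) \tag{10}$$

with respect to $\mathrm{Leb}\otimes Q$, where $\pi$ is evaluated at $(v,w)=t-\sigma(z)$.

In the bounded case, $\|\sigma\|_\infty\le\Lambda$, so (10) is at least $e^{-2\Lambda}\rho(t)\,e^{-\Lambda}$. For every $\psi$,

$$\mathbb E_1\|\psi(T)-s_1\|^2\ge e^{-3\Lambda}\int\rho(t)\,\mathbb E_Q\|\psi(t,D)-s_1\|^2\,dt\ge e^{-3\Lambda}V(q).$$

With (9), this proves (4).

For general $q$, suppose $\mathcal E^*(q)=0$. Then the infimum in (9) is zero. It is attained because $v$ is square integrable, so $s_1(z)=\psi(t,D)$ almost surely for some $\psi$. The density (10) is strictly positive, so this identity holds $\mathrm{Leb}\otimes Q$-almost everywhere. By Fubini's theorem, it holds $Q$-almost surely for some fixed $t$. Hence $q$ is exposed. The remaining implications follow from Theorem 3.3 and $\mathcal E^*\le\mathcal E^{\rm DS}$. $\square$

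## C Proof of Theorem 3.6

Regard the disagreement under tilt $a$ as a function $D^a$ on $\mathcal Z$. For $h\ge0$, define

$$\Delta_h(z)\triangleq\max\big\{\|z'-z\|:\ z'\in\mathcal Z,\ \|D^a(z')-D^a(z)\|_\infty\le h\big\}.$$

By compactness, this is upper semicontinuous in $(a,z)$ and hence measurable.

**Lemma C.1.** *Let $M>m$. Fix the tilts of domain 1, and draw the others independently and uniformly from the centered ball of radius $\gamma$. There is a constant $C$ such that, for all $z\in\mathcal Z$ and $0<h\le r$,*

$$\Pr{}_a\big(\Delta_h(z)>r\big)\le C(h/r)^{M-m}.$$

*Proof.* The maps $D^a$ under consideration have a common Lipschitz constant $L$. Normalizing constants cancel in $D^a(z')-D^a(z)$. Its coordinate $(k,y)$ is therefore a fixed number plus $a_{k,y}^\top(z'-z)$. These $M$ coordinates are independent, and each has density at most $C/\|z'-z\|$.

Choose a maximal $h$-separated subset of the shell $\{z'\in\mathcal Z:r<\|z'-z\|\le2r\}$. It is an $h$-net of the shell with at most $\kappa(2r/h)^m$ points. If some point $z'$ of the shell has $\|D^a(z')-D^a(z)\|_\infty\le h$, then some net point satisfies the same bound with $(1+L)h$. By a union bound, this has probability at most

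$$\kappa(2r/h)^m(Ch/r)^M\le C'(h/r)^{M-m}.$$

Summing over the shells at radii $2^jr$, $j\ge0$, proves the lemma. $\square$

*Proof of (a).* Since $\Delta_0\le\Delta_h$, letting $h\to0$ shows that $\Delta_0(z)=0$ almost surely for each fixed $z$. The radius $\gamma$ and the tilts of domain 1 were arbitrary. By Fubini's theorem, for almost every $a$, the Borel set $\{z:\Delta_0(z)=0\}$ has full $\nu$-measure. The map $D^a$ is injective on this set. Hence $z$, and with it $s_1$, is almost surely a measurable function of $D$. Theorem 3.3 applies. $\square$

*Proof of (b).* Fix an interior point $z_0$, and let $s$ be the first coordinate of $s_1$. The Jacobian of $(D,s)$ at $z_0$ is a fixed matrix plus the matrix with rows $a_{k,y}-a_{1,y}$ ($k\ge2$, $y<N$) and $a_{1,1}$. The latter is a surjective linear function of $a$. Since $M+1\le m$, the Jacobian has rank $M+1$ for almost every $a$. Fix such a tilt.

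Use the construction of Appendix B, Step 2, with $\rho$ replaced by the standard Gaussian density. The factorization (8) still holds, and all densities are now smooth. Complete $(D,s)$ to local coordinates $(D,s,b)$ near $z_0$. Then $(t,D,s,b,\xi)$ are local coordinates on the latent space. Let $p_1>0$ be the density of $\omega$ in domain 1 in these coordinates.

Choose a smooth function $H$ with compact support in this chart and $\partial_\xi H\not\equiv0$. Consider the vector field

$$\dot s=\frac{\partial_\xi H}{p_1},\qquad\dot\xi=-\frac{\partial_sH}{p_1},\qquad\dot t=0,\quad\dot D=0,\quad\dot b=0,$$

extended by zero. Its flow $\Phi_\theta$ consists of smooth diffeomorphisms that preserve $T$. They also preserve the law of $\omega$ in domain 1, because $\partial_s(p_1\dot s)+\partial_\xi(p_1\dot\xi)=0$.

By (8), the density of $(\omega,y)$ in each domain is $p_1$ times a function of $(T,k,y)$. The mixings $g=\mathrm{id}$ and $g=\Phi_\theta$ therefore generate identical data. Their invariant predictors are $v$ and $v\circ\Phi_\theta^{-1}$. Since $v_1=t_1-s$, these differ on a nonempty open set for small $\theta\ne0$. No method can return both. $\square$

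*Proof of (c).* Any smooth functions $s_k$ are realized, up to additive constants, by $q_k(z\mid y)\propto e^{s_{k,y}(z)}$ with $s_{k,N}=0$. We may therefore prescribe $s_1$ and $D$ up to constants.

If $D(z)=z$, every sufficiently $C^1$-close map is injective on the cube, so all nearby mechanisms are exposed.

Now take $D(z)=((z_1-\tfrac12)^2,z_2,\dots,z_m)$ and $s_{1,1}(z)=z_1$. The points $(\tfrac14,\tfrac12,\dots,\tfrac12)$ and $(\tfrac34,\tfrac12,\dots,\tfrac12)$ are regular points of $D$ with the same image. For all sufficiently $C^1$-close mechanisms, the inverse function theorem gives two disjoint open sets near these points that $D$ maps diffeomorphically onto a common ball. On one of them $s_{1,1}$ is close to $\tfrac14$, and on the other it is close to $\tfrac34$. Diffeomorphisms preserve null sets, so $s_1$ is not almost surely a function of $D$.

By Theorem 3.4, recovery is impossible throughout this open set, which contains all small tilts of the example. Together with (a) and (b), this shows that the least sufficient $K$ is the least one with $(K-1)(N-1)>m$. $\square$

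## D Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* If all coordinates of $p'$ are at least $c$, then $\|\lambda_c(p)-\lambda(p')\|_\infty\le\|p-p'\|_1/c$. Both $P_1(\cdot\mid z)$ and its average $P_1(\cdot)$ have this property. By (5) and (7),

$$\|\hat f-f^*\|_\infty\le\|\hat f_1-f_1\|_\infty+\frac1c\|\hat p_0-P_1(\cdot)\|_1+\frac1c\|\hat p(\hat J)-P_1(\cdot\mid z)\|_1 .$$

The first two norms have expectations at most $\varepsilon$ and $\sqrt{N/n}$.

For the third, let $J$ be the cell containing the true $D$. Given the tilts and the offset, let $\Gamma$ be the law of $(J,y)$ in domain 1. Then

$$\|\hat p(\hat J)-P_1(\cdot\mid z)\|_1\le2\cdot\mathbf 1\{J\ne\hat J\}+\|\hat p(J)-\Gamma(\cdot\mid J)\|_1+\|\Gamma(\cdot\mid J)-P_1(\cdot\mid z)\|_1. \tag{11}$$

We bound these three terms in order.

**Cell errors.** A uniformly shifted grid separates two real numbers at distance $d$ with probability at most $d/h$. Each coordinate of $\hat D-D$ has expected absolute value at most $2\varepsilon$. Thus

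$$\Pr(J\ne\hat J)\le2M\varepsilon/h .$$

**Sampling error.** Cover $\mathcal Z$ by $Ch^{-m}$ balls of radius $h$. Since $D$ is $L$-Lipschitz, the image of each ball meets at most $(2L+2)^M$ cells. Hence $\Gamma$ has at most $Ch^{-m}$ atoms.

Let $\tilde\Gamma$ and $\hat\Gamma$ be the empirical laws of $(J,y)$ and $(\hat J,y)$ on the tuning set. Given the tilts and the offset,

$$\mathbb E\|\tilde\Gamma-\Gamma\|_1\le\sum_{j,y}\sqrt{\Gamma(j,y)/n}\le C(nh^m)^{-1/2}.$$

Also $\mathbb E\|\hat\Gamma-\tilde\Gamma\|_1\le2\Pr(J\ne\hat J)$.

Write $\Gamma(j)$ and $\hat\Gamma(j)$ for the masses of cell $j$. For every cell, including empty ones, $\hat\Gamma(j)\hat p(j)=\hat\Gamma(j,\cdot)$. Therefore

$$\Gamma(j)\,\|\hat p(j)-\Gamma(\cdot\mid j)\|_1\le|\Gamma(j)-\hat\Gamma(j)|+\|\hat\Gamma(j,\cdot)-\Gamma(j,\cdot)\|_1 .$$

The test point is independent of the tuning set. Summing over $j$ thus bounds the expectation of the second term in (11) by

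$$2\,\mathbb E\|\hat\Gamma-\Gamma\|_1\le C\big(\varepsilon/h+(nh^m)^{-1/2}\big).$$

**Coarsening error.** The vector $\Gamma(\cdot\mid J)$ is an average of $P_1(\cdot\mid z')$ over points $z'$ whose disagreement lies in the same cell as $D(z)$. All such points are within $\Delta_h(z)$ of $z$. By (7), the map $z\mapsto P_1(\cdot\mid z)$ is Lipschitz, with a constant determined by $q_1$. The third term in (11) is therefore at most $C\Delta_h(z)$.

Domain 1 is untilted, so $z$ is independent of the tilts. Since $M-m\ge1$, Lemma C.1 gives

$$\mathbb E\Delta_h(z)\le h+\int_h^{1+\operatorname{diam}\mathcal Z}\frac{Ch}r\,dr\le C'h\log\frac1h .$$

Adding the three bounds proves (6). $\square$

*Proof of Corollary 4.2.* Cross-entropy is $2$-Lipschitz in the sup norm of the logits, uniformly in the label. Changing the input measure from $P_1$ to the test domain costs a factor of at most $W$, which proves the first claim.

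For the second, Pinsker's and Jensen's inequalities bound the expected $\ell_1$ error of expert $k$'s probabilities under $P_k$ by $\sqrt{2\delta}$. Passing to logits costs a factor $1/c'$, and passing to $P_1$ costs a factor $W'$. $\square$
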